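\documentclass[11pt,twoside,final]{scrartcl}
\usepackage{a4wide,amsmath,amsfonts,amssymb,amsthm,mathtools}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\B}{\mathcal B}
\newcommand{\T}{\mathcal T}
\newcommand{\bs}{\boldsymbol}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\title{On the optimality of equidistant sampling in the presence of bounded noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

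\begin{document}
\maketitle

\begin{abstract}
In this paper we show that equidistant sampling is the most robust way to sample a bandlimited function of one variable, when noise and error are measured in the uniform norm. For every bandwidth $\delta\in(0,\pi)$, no set of lower Beurling density at most one has a smaller sampling constant than $\Z$. For all $1\le n<N$, the rotated $N$-th roots of unity are the only optimal sets of $N$ points on the unit circle for polynomials of degree at most $n$. The case $N=n+1$ is the theorem of de Boor, Brutman, and Pinkus on optimal interpolation nodes. The proofs rest on a transference principle based on unitary matrix polynomials. As an application, for each bound on the noise amplification above the least possible one, we determine the best exponential decay rate of linear formulas with localized sampling, over all fixed sampling sets of density one.
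\medskip

AMS \emph{Subject Classifications}: 94A20, 41A05, 41A44, 42A05.
\end{abstract}

\section{Introduction}

By the Whittaker--Kotelnikov--Shannon theorem, a continuous function $f\in L^2(\R)$ whose Fourier transform $\hat f(\omega)\coloneqq\int_\R f(t)\,\e^{-\ii\omega t}\dd t$ vanishes outside $[-\delta,\delta]$, $\delta\le\pi$, satisfies
\begin{equation}\label{eq:WKS}
f(t)=\sum_{k\in\Z}f(k)\,\sinc\big(\pi(t-k)\big)\,,\qquad \sinc x\coloneqq\frac{\sin x}{x}\,.
\end{equation}
This series converges slowly, and bounded errors in the samples can make it diverge. In the oversampled case $\delta<\pi$, both difficulties are reduced by multiplying the $\sinc$ function with a window function supported on $[-m,m]$. Kircheis, Potts, and Tasche \cite{KPT22,KPT24} studied the $\sinh$-type window function
\begin{equation}\label{eq:sinh}
\varphi_{\sinh}(x)\coloneqq\frac{\sinh\big(\beta\sqrt{1-x^2/m^2}\big)}{\sinh\beta}\,\mathbf 1_{[-m,m]}(x)\,.
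\end{equation}
For $\beta=m(\pi-\delta)$ they obtained the exponential decay rate $\pi-\delta$ with respect to $m$, while bounded noise is amplified by a factor $\mathcal O(\sqrt m)$.

Such a formula involves two choices, the sampling set and the weights. We ask how robust a reconstruction can be if both are free and only the density of the samples is prescribed. Let $\B_\delta^\infty$ be the space of entire functions of exponential type at most $\delta$ which are bounded on $\R$. The \emph{sampling constant} of a set $\Lambda\subset\R$ is
\begin{equation}\label{eq:K}
K(\Lambda,\delta)\coloneqq\sup\big\{\|f\|_\infty:\ f\in\B_\delta^\infty,\ |f|\le1\text{ on }\Lambda\big\}\,,\qquad C(\delta)\coloneqq K(\Z,\delta)\,.
\end{equation}
If the samples carry errors of size $\varepsilon$, then every reconstruction method, linear or not, has a worst case error of at least $\varepsilon K(\Lambda,\delta)$. Indeed, for $f$ as in \eqref{eq:K}, both $\varepsilon f$ and $-\varepsilon f$ are consistent with zero data.

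For the equidistant grid, this constant was investigated by Cartwright \cite{Ca36} and Bernstein \cite{Be48}, and later as the peak value problem of signal processing, see \cite{JPZ01,WB03}. Beurling \cite{Beu89} proved that for a separated set, $K(\Lambda,\delta)$ is finite exactly when the lower density
\[
D^-(\Lambda)\coloneqq\liminf_{L\to\infty}\ \inf_{a\in\R}\frac{\#(\Lambda\cap[a,a+L))}{L}
\]
exceeds $\delta/\pi$. For $D^-(\Lambda)=1$, Olevskii and Ulanovskii \cite{OU15,OU18} obtained a logarithmic lower bound, which has the right order as $\delta\to\pi$. Upper bounds for nonuniform sets can be found in \cite{AF20}. Exact optimality is known for periodic sampling \emph{without} oversampling. In their solution of the conjectures of Bernstein and Erd\H os, which builds on the work of Kilgore \cite{Ki78}, de Boor and Pinkus \cite{BP78} showed that equidistant nodes minimize the Lebesgue constant of trigonometric interpolation. Brutman and Pinkus \cite{Br80,BrP80} obtained the same for complex polynomials on the unit circle. We are not aware of a corresponding result with oversampling.

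Concerning localized sampling, Huang and Zhang \cite{HZ26} recently showed that the best decay rate on $\Z$ is $2\log\cot(\delta/4)$ if robustness is disregarded. Kernels with a rate above $\pi-\delta$ are constructed in \cite{CZ26}, and regularized formulas on nonuniform sets are studied in \cite{YZ21,JCC26}.

In this paper we prove the following three results.\\
1. For all $1\le n<N$, equidistant nodes, and only these, minimize the sampling constant of polynomials of degree at most $n$ among all sets of $N$ points on the unit circle.\\
2. For every $\delta\in(0,\pi)$ and every $\Lambda\subset\R$ with $D^-(\Lambda)\le1$ we have
\[
K(\Lambda,\delta)\ge K(\Z,\delta)\,.
\]
This is the sharp quantitative form of the necessity of Beurling's density condition.\\
3. Let $0<\delta<\sigma<\pi$. Consider linear formulas on a fixed set of density one which use only samples within distance $m$ and amplify noise by at most $C(\sigma)$. Their best possible decay rate for bandwidth $\delta$ is
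\begin{equation}\label{eq:gamma}
\gamma(\delta,\sigma)\coloneqq\int_\delta^\sigma\sqrt{\frac{\cos\omega-\cos\sigma}{\cos\delta-\cos\omega}}\dd\omega\,,
\end{equation}
and it is attained on $\Z$.

Our approach differs from \cite{Ki78,BP78} in that the nodes are never moved. To the given nodes we attach a unitary matrix polynomial of degree one whose eigenvalues are equidistant at each node. Then we substitute this matrix into an extremal function of the equidistant grid. The value of $C(\delta)$ is not needed for this argument.

The preliminary Section~\ref{sec:prelim} collects properties of $C(\delta)$. Section~\ref{sec:transfer} contains the transference principle, Theorem~\ref{Thm:transfer}. We apply it to polynomials in Section~\ref{sec:poly} (Theorem~\ref{Thm:poly}) and to bandlimited functions in Section~\ref{sec:line} (Theorem~\ref{Thm:line}). In Section~\ref{sec:local} we turn to localized sampling, where the main result is Theorem~\ref{Thm:rate}. Section~\ref{sec:concl} concludes the paper.

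\section{Sampling constants of the equidistant grid}\label{sec:prelim}

The facts in this section are essentially classical, and we include the short proofs. Let $\B_\delta\coloneqq\B_\delta^\infty\cap L^2(\R)$ be the Paley--Wiener space. Its functions vanish at infinity and have spectrum in $[-\delta,\delta]$. We recall from \cite{Boas} that bounded subsets of $\B_\delta^\infty$ are normal families, and that Bernstein's inequality $\|f'\|_\infty\le\delta\|f\|_\infty$ holds in $\B_\delta^\infty$.

For $n\in\N_0$ let
\[
\T_n\coloneqq\mathrm{span}\,\{\e^{\ii\nu x/2}:\ \nu=-n,-n+2,\dots,n\}\,.
\]
These are the functions $\e^{-\ii nx/2}p(\e^{\ii x})$ with a polynomial $p$ of degree at most $n$. Hence their modulus is $2\pi$-periodic, and a nonzero element of $\T_n$ has at most $n$ zeros modulo $2\pi$. The space $\T_n$ is closed under complex conjugation on $\R$, and $\T_n\T_k\subset\T_{n+k}$, $\T_n\subset\T_{n+2}$. For $X\subset[0,2\pi)$ we put
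\[
K_n(X)\coloneqq\sup\big\{\|f\|_\infty:\ f\in\T_n,\ |f|\le1\text{ on }X\big\}\,.
\]
If $\#X>n$, this supremum is finite and attained. If $\#X=n+1$, it is the Lebesgue constant of interpolation on $X$. The equidistant set
\[
X_N\coloneqq\{(2k+1)\pi/N:\ k=0,\dots,N-1\}
\]
consists of the zeros of $\cos(Nx/2)$ in $[0,2\pi)$.

\begin{Lemma}\label{Lem:periodic}
For $1\le n<N$ we have $K_n(X_N)=C(\pi n/N)$.
\end{Lemma}

\begin{proof}
By scaling, $C(\pi n/N)=K(X_N+2\pi\Z,\,n/2)$. This is at least $K_n(X_N)$, since $\T_n\subset\B_{n/2}^\infty$. For the converse we use Lewitan's periodization, see \cite{Ho55}. Let $g\in\B_{n/2}^\infty$ with $|g|\le1$ on $X_N+2\pi\Z$, and let $t\in\R$. The function $h(x)\coloneqq g(x)\sinc^2\frac{x-t}2$ is integrable, and $\hat h(\omega)=0$ for $|\omega|\ge\frac n2+1$. By Poisson's summation formula,
\[
f(x)\coloneqq\sum_{j\in\Z}(-1)^{nj}\,h(x+2\pi j)
\]
belongs to $\T_n$. We have $f(t)=g(t)$, and $\sum_j\sinc^2(y+\pi j)=1$ gives $|f|\le1$ on $X_N$. Thus $|g(t)|\le K_n(X_N)$.
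\end{proof}

In particular, the non-decreasing function $C$ is finite on $(0,\pi)$.

\begin{Lemma}\label{Lem:weights}
Let $\delta\in(0,\pi)$ and $t\in\R$.\\
\emph{(i)} If $w\in\ell^1(\Lambda)$ satisfies $\sum_\lambda w_\lambda\,\e^{\ii\omega\lambda}=\e^{\ii\omega t}$ for $|\omega|<\delta$, then $f(t)=\sum_\lambda w_\lambda f(\lambda)$ for all $f\in\B_\delta^\infty$.\\
\emph{(ii)} For $\Lambda=\Z$ there are such weights with $\sum_k|w_k|\le C(\delta)$.
\end{Lemma}

\begin{proof}
By Fourier inversion, the hypothesis of (i) is equivalent to the validity of the formula on $\B_\delta$. For $f\in\B_\delta^\infty$ we apply it to $f(\rho x)\sinc((1-\rho)\delta x)\in\B_\delta$ and let $\rho\uparrow1$, using dominated convergence. For (ii), the functional $(f(k))_k\mapsto f(t)$, $f\in\B_\delta$, has norm at most $C(\delta)$ on a subspace of $c_0(\Z)$. The Hahn--Banach theorem provides the weights.
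\end{proof}

\begin{Lemma}\label{Lem:C}
The function $C\colon(0,\pi)\to(1,\infty)$ is continuous and strictly increasing.
\end{Lemma}

\begin{proof}
The function $\sinc(\delta(x-\frac12))$ shows that $C(\delta)>1$. By integer translations and normality, there are $f\in\B_\delta^\infty$ and $t\in(0,1)$ with $|f|\le1$ on $\Z$ and $|f(t)|=C(\delta)$. For $\eta>0$, the supremum of $|f(x)\sinc(\eta(x-t))|$ over $\Z$ is less than one. Hence $C(\delta+\eta)>C(\delta)$.

If $\delta_j\downarrow\delta$, a subsequence of such extremal functions converges to an element of $\B_\delta^\infty$, so that $\lim C(\delta_j)\le C(\delta)$. If $\delta_j\uparrow\delta$, we fix $t\in\R$ and take a weak$^*$ limit point $w\in\ell^1(\Z)$ of the weights for $\delta_j$ from Lemma~\ref{Lem:weights}\,(ii). It reproduces $f(t)$ on each $\B_{\delta_j}$, and therefore on $\B_\delta^\infty$ by Lemma~\ref{Lem:weights}\,(i). Thus $C(\delta)\le\lim C(\delta_j)$.
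\end{proof}

\begin{Remark}
For $N\ge2$, the cases $n=1$ and $n=N-1$ of Lemma~\ref{Lem:periodic} give the classical values
\begin{equation}\label{eq:values}
C\Big(\frac\pi N\Big)=\frac1{\cos\frac\pi{2N}}\,,\qquad
C\Big(\pi-\frac\pi N\Big)=\frac1N\sum_{k=0}^{N-1}\frac1{\sin\frac{(2k+1)\pi}{2N}}\,.
\end{equation}
The second one is the Lebesgue constant of equidistant interpolation. Its known expansion and the monotonicity of $C$ yield, with Euler's constant $\gamma_{\mathrm E}$,
\begin{equation}\label{eq:asymp}
C(\delta)=\frac2\pi\Big(\log\frac8{\pi-\delta}+\gamma_{\mathrm E}\Big)+o(1)\,,\qquad\delta\to\pi\,.
\end{equation}
\end{Remark}

\section{Transference principle}\label{sec:transfer}

We call a matrix function \emph{unitary} if its values on $\R$ are unitary. The next lemma is a special case of Potapov's factorization \cite{Po55}. Together with the completion \eqref{eq:M} below, it is a standard tool for filter banks \cite{Va93} and in quantum signal processing \cite{Ha19}.

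\begin{Lemma}\label{Lem:factor}
Every unitary matrix function $\bs M$ with entries in $\T_N$, $N\ge1$, is a product $\bs V_1\cdots\bs V_N$ of unitary matrix functions with entries in $\T_1$.
\end{Lemma}

\begin{proof}
Let $N\ge2$ and $\bs M(x)=\sum_\nu\bs M_\nu\,\e^{\ii\nu x/2}$. The coefficient of $\e^{\ii Nx}$ in $\bs M^*\bs M=\bs I$ gives $\bs M_{-N}^*\bs M_N=\bs 0$. So the orthogonal projection $\bs P$ onto the range of $\bs M_N$ satisfies $\bs P\bs M_{-N}=\bs 0$ and $(\bs I-\bs P)\bs M_N=\bs 0$. Put
\[
\bs V_1(x)\coloneqq\e^{\ii x/2}\bs P+\e^{-\ii x/2}(\bs I-\bs P)\,.
\]
Then $\bs V_1$ is unitary, and the coefficients of $\e^{\pm\ii(N+1)x/2}$ in $\bs V_1^*\bs M$ vanish. Hence $\bs V_1^*\bs M$ has entries in $\T_{N-1}$, and the assertion follows by induction.
\end{proof}

We would like to change the variable by $\cos(N\theta/2)=Q(x)$, since this sends the zeros of $Q$ to equidistant points. In general, a single branch $f(\theta(x))$ does not lie in $\T_n$ for $f\in\T_n$. However, all branches together are the eigenvalues of a normal matrix with entries in $\T_n$. We write $\|\cdot\|$ for the spectral norm.

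\begin{Theorem}\label{Thm:transfer}
Let $N\ge2$ and let $Q\in\T_N$ be real-valued with $\|Q\|_\infty\le1$. Then there is a unitary $2N\times2N$ matrix function $\bs U$ with entries in $\T_1$ such that, for each $x\in\R$, the set of eigenvalues of $\bs U(x)$ is
\begin{equation}\label{eq:spec}
\big\{\e^{\ii\theta/2}:\ \theta\in\R,\ \cos(N\theta/2)=Q(x)\big\}\,.
\end{equation}
For every $n\in\N_0$ and every $f(\theta)=\sum_\nu a_\nu\,\e^{\ii\nu\theta/2}\in\T_n$, the matrix function $\bs F\coloneqq\sum_\nu a_\nu\,\bs U^\nu$ has entries in $\T_n$ and satisfies
\begin{equation}\label{eq:norm}
\|\bs F(x)\|=\max\big\{|f(\theta)|:\ \theta\in\R,\ \cos(N\theta/2)=Q(x)\big\}\,,\qquad x\in\R\,.
\end{equation}
\end{Theorem}

\begin{proof}
The function $1-Q^2$ is a non-negative $2\pi$-periodic trigonometric polynomial of degree at most $N$. By the Fej\'er--Riesz theorem, $1-Q^2=|P|^2$ on $\R$ with some $P\in\T_N$. The matrix function
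\begin{equation}\label{eq:M}
\bs M\coloneqq\begin{pmatrix}Q&-\overline P\\ P&Q\end{pmatrix}
\end{equation}
is unitary, with determinant $1$ and trace $2Q$. We factorize $\bs M=\bs V_1\cdots\bs V_N$ by Lemma~\ref{Lem:factor} and define the block cyclic shift
\[
\bs U(x)\,(\bs y_1,\dots,\bs y_N)\coloneqq\big(\bs V_1(x)\bs y_2,\,\dots,\,\bs V_{N-1}(x)\bs y_N,\,\bs V_N(x)\bs y_1\big)\,,\qquad\bs y_j\in\C^2\,.
\]
It is unitary and has entries in $\T_1$. The equation $\bs U(x)\bs y=\zeta\bs y$ means that $\bs y_j=\zeta^{-1}\bs V_j(x)\bs y_{j+1}$ for all $j$ modulo $N$. It has a nontrivial solution if and only if $\zeta^N$ is an eigenvalue of $\bs M(x)$, that is, if and only if $\zeta^N+\zeta^{-N}=2Q(x)$. This proves \eqref{eq:spec}.

Since $\bs U^{-1}=\bs U^*$ also has entries in $\T_1$, the entries of $\bs U^\nu$ lie in $\T_{|\nu|}\subset\T_n$ for $\nu=-n,-n+2,\dots,n$. Finally, \eqref{eq:norm} follows from \eqref{eq:spec} by the spectral theorem.
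\end{proof}

\begin{Corollary}\label{Cor:transfer}
Let $1\le n<N$ and $\kappa\coloneqq C(\pi n/N)$.\\
\emph{(i)} There is an even $f\in\T_n$ with $|f|\le1$ on $X_N$ and $f(0)=\|f\|_\infty=\kappa$.\\
\emph{(ii)} Let $Q\in\T_N$ be real-valued with $Q(t)=\|Q\|_\infty=1$ for some $t\in\R$. Then there is $g\in\T_n$ with $|g|\le1$ at all real zeros of $Q$ and $g(t)=\|g\|_\infty=\kappa$.
\end{Corollary}

\begin{proof}
(i) By Lemma~\ref{Lem:periodic} there are $f_0\in\T_n$ and $\theta_0\in\R$ with $|f_0|\le1$ on $X_N$ and $f_0(\theta_0)=\kappa$. We apply Theorem~\ref{Thm:transfer} to $f_0$ and $Q(x)=\cos(N\theta_0/2)\cos(Nx/2)$. Let $\bs v$ be a unit eigenvector of $\bs U(0)$ for the eigenvalue $\e^{\ii\theta_0/2}$. Then $\langle\bs F(x)\bs v,\bs v\rangle$ lies in $\T_n$ and equals $\kappa$ at $x=0$. By \eqref{eq:norm} it is bounded by one on $X_N$. Its even part has the required properties.

(ii) We apply Theorem~\ref{Thm:transfer} to $Q$ and the function $f$ from (i). By \eqref{eq:spec} there is a unit vector $\bs v$ with $\bs U(t)\bs v=\bs v$, so that $\bs F(t)\bs v=\kappa\bs v$. Put
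\begin{equation}\label{eq:g}
g(x)\coloneqq\langle\bs F(x)\bs v,\bs v\rangle\,.
\end{equation}
By \eqref{eq:norm} we have $\|\bs F(x)\|\le\kappa$ on $\R$, and $\|\bs F(x)\|\le1$ if $Q(x)=0$.
\end{proof}

\section{Optimal nodes for polynomials}\label{sec:poly}

Now we take for $Q$ the nodal polynomial of an arbitrary set. Looking at a point where this polynomial is largest is a classical first step in lower bounds for Lebesgue constants, see \cite{Tao26} for recent work and references.

\begin{Theorem}\label{Thm:poly}
Let $1\le n<N$ and let $X\subset[0,2\pi)$ consist of $N$ points. Then
\[
K_n(X)\ge K_n(X_N)=C(\pi n/N)\,.
\]
Equality holds if and only if $X$ is a translate of $X_N$ modulo $2\pi$.
\end{Theorem}

\begin{proof}
Let $X=\{x_1,\dots,x_N\}$ and $\kappa\coloneqq C(\pi n/N)$. Put
\[
Q(x)\coloneqq c\,\prod_{k=1}^N\sin\frac{x-x_k}2\in\T_N\,,
\]
where $c\in\R$ is chosen such that $\max_\R Q=\|Q\|_\infty=1$. Corollary~\ref{Cor:transfer}\,(ii) gives the inequality. Translates of $X_N$ clearly give equality.

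Now assume that $K_n(X)=\kappa$. The function $Q'/Q=\frac12\sum_k\cot\frac{x-x_k}2$ has a negative derivative between consecutive zeros of $Q$. So each of these intervals contains exactly one critical point of $Q$, which is non-degenerate. Moreover,
\begin{equation}\label{eq:imag}
\im\frac{Q'(x)}{Q(x)}<0\qquad\text{for }\im x>0\,.
\end{equation}
Let $t\in\R$ with $|Q(t)|=1$, and let $s$ be the next critical point to the right of $t$. We claim that $|Q(s)|=1$. After a change of sign we may assume $Q(t)=1$. Let $f$, $\bs U$, $\bs F$, $\bs v$, and $g$ be as in \eqref{eq:g}.

\emph{Step 1: $\bs v$ is an eigenvector of every $\bs F(x)$.} By the Hahn--Banach theorem there are weights with $\sum_k|w_k|\le\kappa$ and $h(t)=\sum_kw_kh(x_k)$ for all $h\in\T_n$. At least $n+1$ of them are nonzero. Otherwise a product of $n$ sine factors would vanish at all $x_k$ with $w_k\ne0$, but not at $t$. We have
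\[
\kappa\bs v=\bs F(t)\bs v=\sum_kw_k\,\bs F(x_k)\bs v\,,\qquad\|\bs F(x_k)\|\le1\,.
\]
So equality holds in the triangle inequality, and $\bs F(x_k)\bs v$ is a multiple of $\bs v$ whenever $w_k\ne0$. For $\bs y\perp\bs v$, the function $\langle\bs F(x)\bs v,\bs y\rangle\in\T_n$ thus has $n+1$ zeros and vanishes identically. Hence $\bs F(x)\bs v=g(x)\bs v$ on $\R$.

\emph{Step 2: identification of the eigenvalue.} With the principal branch, the function $\theta(x)\coloneqq\frac2N\arccos Q(x)$ is holomorphic on the open set
\[
D\coloneqq\big\{x\in\C:\ Q(x)\notin(-\infty,-1]\cup[1,\infty)\big\}\,.
\]
For $x\in(t,s)$, the eigenvalues of $\bs U(x)$ are $\e^{\pm\ii\theta(x)/2}\,\e^{2\pi\ii j/N}$, $j=0,\dots,N-1$. As $x\downarrow t$, those with $j\ne0$ stay away from $1$, whereas $\bs U(x)\bs v\to\bs v$. For $x$ near $t$, the vector $\bs v$ is therefore not orthogonal to all eigenvectors belonging to $\e^{\pm\ii\theta(x)/2}$. Since $f$ is even, these are eigenvectors of the normal matrix $\bs F(x)$ for the eigenvalue $f(\theta(x))$. By Step~1,
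\begin{equation}\label{eq:compose}
g(x)=f(\theta(x))
\end{equation}
for $x>t$ near $t$, and hence on the component of $D$ which contains $(t,s)$.

\emph{Step 3: continuation to a branch point.} Suppose that $-1<Q(s)<0$. Then $s$ lies in this component. As $s$ is a non-degenerate minimum of $Q$ on $\R$, a curve on which $Q$ is real and decreasing leaves $s$ into the upper half-plane. Parametrized by $r=\log|Q|$, it solves $\mathrm dx/\mathrm dr=Q(x)/Q'(x)$. By \eqref{eq:imag}, $\im x$ increases along the curve. Further, $Q/Q'$ is holomorphic and bounded on each half-plane $\im x\ge\eta>0$. So the curve can be continued up to $r=0$, where it reaches a point $x^*$ with $Q(x^*)=-1$ and $Q'(x^*)\ne0$.

Before its endpoint the curve lies in $D$, so that \eqref{eq:compose} holds along it. With the local inverse $Q^{-1}$ at $x^*$ we obtain
\[
f(\theta)=g\big(Q^{-1}(\cos(N\theta/2))\big)
\]
for real $\theta$ slightly less than $2\pi/N$, and hence in a neighborhood of $2\pi/N$. The right-hand side is symmetric about $2\pi/N$. Being also even, $f$ has the period $4\pi/N$. Since $n<N$, this forces $f$ to be constant, which contradicts $f(0)=\kappa>1\ge|f(\pi/N)|$. The claim is proved.

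By induction, $|Q|=1$ at all real critical points. So $(Q')^2$ and $1-Q^2$ are elements of $\T_{2N}$ with the same $N$ double zeros modulo $2\pi$. Comparing leading coefficients gives $(Q')^2=\frac{N^2}4(1-Q^2)$. Hence $Q(x)=\cos\frac{N(x-t)}2$, and $X$ is equidistant.
\end{proof}

\begin{Remark}
For $N=n+1$, Theorem~\ref{Thm:poly} says that the rotated roots of unity are the only minimizers of the Lebesgue constant on the unit circle. So we obtain a new proof of this result of \cite{BP78,Br80,BrP80}.
\end{Remark}

\section{Optimal sampling sets for bandlimited functions}\label{sec:line}

As in \cite{OU15,OU18}, we pass from polynomials to the real line by periodizing a long piece of $\Lambda$. In order not to lose a constant, we keep the maximum of the nodal polynomial away from the ends of this piece by a zero of high order.

\begin{Theorem}\label{Thm:line}
Let $\delta\in(0,\pi)$ and let $\Lambda\subset\R$ satisfy $D^-(\Lambda)\le1$. Then
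\[
K(\Lambda,\delta)\ge K(\Z,\delta)=C(\delta)\,.
\]
This remains true if the supremum defining $K(\Lambda,\delta)$ is restricted to $f\in\B_\delta$.
\end{Theorem}

\begin{proof}
Fix $\delta'\in(0,\delta)$ and put $\eta\coloneqq(\delta-\delta')/2$. There is a sequence of intervals $I=[a,a+L)$ with $L\to\infty$ and $N_0\coloneqq\#(\Lambda\cap I)\le L+o(L)$. We set
\[
N\coloneqq\max\{N_0,\lceil L\rceil\}+\lceil\sqrt L\,\rceil\,,\qquad r\coloneqq N-N_0\,,\qquad n\coloneqq\lceil\delta'N/\pi\rceil\,.
\]
Then $N/L\to1$ and $r\to\infty$. For large $L$ we have $N\le2L$, $\delta'\le\pi n/N\le\delta$, and $\pi n/L\le\delta-\eta$. Let
\[
Q(x)\coloneqq c\,\Big(\sin\frac{\pi(x-a)}L\Big)^r\prod_{\lambda\in\Lambda\cap I}\sin\frac{\pi(x-\lambda)}L\,,
\]
where $c\in\R$ and $t\in I$ are chosen such that $Q(t)=\|Q\|_\infty=1$. The function $Q\in\B_{2\pi}^\infty$ vanishes of order at least $r$ at both endpoints of $I$. Let $d$ be the distance from $t$ to the nearer one. Taylor's formula and Bernstein's inequality give $1\le(2\pi d)^r/r!$, so that $d\ge r/(2\pi\e)\to\infty$.

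We apply Corollary~\ref{Cor:transfer}\,(ii) in the variable $2\pi x/L$. It yields $g\in\B_{\pi n/L}^\infty$ with $|g|\le1$ on $\Lambda\cap I$ and
\[
C(\delta')\le g(t)=\|g\|_\infty=C(\pi n/N)\le C(\delta)\,.
\]
The function $h(x)\coloneqq g(x)\sinc(\eta(x-t))$ belongs to $\B_\delta$. It is bounded by one on $\Lambda\cap I$, and by $C(\delta)/(\eta d)$ outside $I$. For large $L$ we thus have $|h|\le1$ on $\Lambda$ and $h(t)\ge C(\delta')$. Letting $\delta'\uparrow\delta$ and using Lemma~\ref{Lem:C} completes the proof.
\end{proof}

\begin{Example}
By scaling, $K(\Lambda,\delta)\ge C(\delta/D^-(\Lambda))$ whenever $\delta/\pi<D^-(\Lambda)<\infty$. By \eqref{eq:values}, the least noise amplification over all sampling sets is $5/3$ at one and a half times the Nyquist density. It is $\sqrt2$ at twice and $2/\sqrt3$ at three times this density. Near the Nyquist density it is given by \eqref{eq:asymp}. Unlike in Theorem~\ref{Thm:poly}, the optimal set is not unique up to translation, since finitely many points may be added to $\Z$.
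\end{Example}

\section{Robust sampling formulas with localized sampling}\label{sec:local}

Let $\delta\in(0,\pi)$ be fixed and let $\Lambda\subset\R$ be locally finite. A \emph{localized formula} on $\Lambda$ with truncation parameter $m\in\N$ has the form
\[
(R_mf)(t)\coloneqq\sum_{\lambda\in\Lambda,\ |\lambda-t|\le m}w_{m,\lambda}(t)\,f(\lambda)\,,\qquad t\in\R\,,
\]
with arbitrary complex weights. This includes the regularized Shannon sampling formulas with any window function supported on $[-m,m]$. Its \emph{approximation error} and its \emph{noise amplification} are
\[
E(R_m)\coloneqq\sup_{f\in\B_\delta,\ \|f\|_{L^2}\le1}\ \sup_{t\in\R}|f(t)-(R_mf)(t)|\,,\qquad
A(R_m)\coloneqq\sup_{t\in\R}\sum_\lambda|w_{m,\lambda}(t)|\,.
\]
Thus errors of size $\varepsilon$ in the samples cause a uniform perturbation error of $\varepsilon A(R_m)$ in the worst case.

\begin{Corollary}\label{Cor:local}
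If $D^-(\Lambda)\le1$ and $E(R_m)\to0$, then $\liminf_{m\to\infty}A(R_m)\ge C(\delta)$. On $\Z$ there are localized formulas with $E(R_m)\to0$ and $A(R_m)\to C(\delta)$.
\end{Corollary}

\begin{proof}
For $h\in\B_\delta$ with $|h|\le1$ on $\Lambda$ we have $\|h\|_\infty\le A(R_m)+E(R_m)\|h\|_{L^2}$. So the first assertion follows from Theorem~\ref{Thm:line}.

For the second one, let $\sigma\in(\delta,\pi)$ and let $w_k(t)$ be the weights of Lemma~\ref{Lem:weights}\,(ii) for the bandwidth $\sigma$. With the window function \eqref{eq:sinh} and $\beta\coloneqq m(\sigma-\delta)$ we put
\begin{equation}\label{eq:Rsinh}
(R_mf)(t)\coloneqq\sum_{k\in\Z}f(k)\,w_k(t)\,\varphi_{\sinh}(t-k)\,.
\end{equation}
Then $A(R_m)\le C(\sigma)$. Knab's window function $\cosh\big(\beta\sqrt{1-x^2/m^2}\big)/\cosh\beta$, see \cite{Kn83}, belongs to $\B_{\sigma-\delta}^\infty$. With it in place of $\varphi_{\sinh}$, the sum \eqref{eq:Rsinh} equals $f(t)$ for $f\in\B_\delta$. The two window functions differ by at most $1/\cosh\beta$ on $\R$. This is clear for $|x|>m$, and for $|x|\le m$ it follows from
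\[
\frac{\cosh\beta s}{\cosh\beta}-\frac{\sinh\beta s}{\sinh\beta}=\frac{\sinh(\beta(1-s))}{\sinh\beta\,\cosh\beta}\,,\qquad s\in[0,1]\,.
\]
Since $\|f\|_\infty\le\|f\|_{L^2}$, we obtain $E(R_m)\le C(\sigma)/\cosh\beta$. It remains to choose $\sigma=\delta+m^{-1/2}$ for large $m$ and to use Lemma~\ref{Lem:C}.
\end{proof}

Now we allow a larger noise amplification and ask how fast the error can decay. By Lemma~\ref{Lem:C} and \eqref{eq:asymp}, every number greater than $C(\delta)$ equals $C(\sigma)$ for exactly one $\sigma\in(\delta,\pi)$. We say that $\Lambda$ has \emph{density one} if both $\#(\Lambda\cap[0,x])$ and $\#(\Lambda\cap[-x,0])$ are $x+o(x)$ as $x\to\infty$. This property is translation invariant and implies $D^-(\Lambda)\le1$.

\begin{Theorem}\label{Thm:rate}
Let $0<\delta<\sigma<\pi$, and let $\gamma(\delta,\sigma)$ be given by \eqref{eq:gamma}.\\
\emph{(i)} Let $\Lambda$ have density one. Every sequence of localized formulas on $\Lambda$ with $\limsup_{m\to\infty}A(R_m)\le C(\sigma)$ satisfies
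\[
E(R_m)\ge\e^{-m\gamma(\delta,\sigma)-o(m)}\,.
\]
\emph{(ii)} On $\Z$ there are localized formulas which interpolate the samples and satisfy
\[
A(R_m)\le C(\sigma)\,,\qquad E(R_m)\le\e^{-m\gamma(\delta,\sigma)+o(m)}\,.
\]
\end{Theorem}

With $a=\cos\delta$ and $b=\cos\sigma$, the substitution $\cos\omega=b+(a-b)s$ gives
\begin{equation}\label{eq:gamma2}
\gamma(\delta,\sigma)=(a-b)\int_0^1\sqrt{\frac s{1-s}}\ \frac{\mathrm ds}{\sqrt{1-(b+(a-b)s)^2}}\,.
\end{equation}
Hence $\gamma$ is continuous in both variables. For the proof of Theorem~\ref{Thm:rate} we need two lemmas. Both use the standard technique of discretizing a logarithmic potential, cf.~\cite{ST97}.

\begin{Lemma}\label{Lem:test}
Let $\Lambda$ have density one and let $0<\delta_0<\delta<\tau<\pi$. For large $m$ there are functions $h_m\in\B_\delta^\infty$, real-valued on $\R$, with the following properties as $m\to\infty$.\\
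\emph{(a)} $\|h_m\|_\infty\le\e^{m\gamma(\delta_0,\tau)+o(m)}$.\\
\emph{(b)} $|h_m|\le\e^{o(m)}$ uniformly on $(\Lambda\cup\{0\})\cap[-m,m]$.\\
\emph{(c)} $\frac1m\log|h_m(mz)|$ converges locally uniformly for $\im z>0$ to a function $u(z)$ with $u(z)/\im z\to\tau$ as $z\to0$.
\end{Lemma}

\begin{proof}
\emph{Step 1: the potential.} Let $a\coloneqq\cos\delta_0$ and $b\coloneqq\cos\tau$. For $\im z>0$ put
\[
\phi(z)\coloneqq a-\frac{a-b}{1-z^2}\,,\qquad\Omega(z)\coloneqq\arccos\phi(z)\,,\qquad u(z)\coloneqq\im\int_0^z\Omega(\zeta)\dd\zeta\,.
\]
The real values of $\phi$ in the upper half-plane lie in $(b,a)$. So $\Omega$ is holomorphic there, with $0<\re\Omega<\pi$ and $\Omega(-\bar z)=\overline{\Omega(z)}$. It extends continuously to $\R$, apart from logarithmic singularities at $\pm1$, and $\Omega(0)=\tau$, $\Omega(\infty)=\delta_0$. We have $\partial_yu=\re\Omega$ and $\partial_xu=\im\Omega$, and the latter is positive in the first quadrant.

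Put $x_1\coloneqq\sqrt{(1+b)/(1+a)}<1$ and $x_2\coloneqq\sqrt{(1-b)/(1-a)}>1$. Then $\phi<-1$ on $(x_1,1)$, $\phi>1$ on $(1,x_2)$, and $|\phi|\le1$ on $[0,x_1]\cup[x_2,\infty)$. Consequently,
\begin{equation}\label{eq:ureal}
u=0\ \text{ on }[-x_1,x_1]\,,\qquad u\le\Gamma\coloneqq\int_{x_1}^{x_2}\operatorname{arcosh}|\phi(x)|\dd x\ \text{ on }\R\,.
\end{equation}
In particular, $u(z)/\im z\to\tau$ as $z\to0$. The equation $\phi(x)=\cos\omega$ is solved by $x=\xi(\omega)\coloneqq\sqrt{(\cos\omega-b)/(\cos\omega-a)}$. We integrate over level sets and apply Cauchy's theorem to $\xi$ in the half-strip $0<\re\omega<\pi$, $\im\omega>0$, where $\xi\to1$ at infinity. This gives
\[
\Gamma=\int_0^\infty\big(\xi(\ii s)-\xi(\pi+\ii s)\big)\dd s=\im\int_0^\pi\xi(\omega+\ii0)\dd\omega=\gamma(\delta_0,\tau)\,.
\]
The even function $\rho\coloneqq\frac1\pi\re\Omega$ on $\R$ takes values in $[0,1]$ and equals one on $(x_1,1)$. We have
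\begin{equation}\label{eq:urep}
u(z)=\int_0^\infty\log\Big|1-\frac{z^2}{x^2}\Big|\,\rho(x)\dd x\,.
\end{equation}
Indeed, the $y$-derivative of each side is the Poisson integral of $\pi\rho$. So the difference is harmonic and independent of $y$, hence affine in $x$. It is even and vanishes at $0$.

\emph{Step 2: discretization.} Let $\nu(x)\coloneqq\int_0^x\rho(s/m)\dd s$, and let $z_j$ be the least solution of $\nu(z_j)=j$, $j\in\N$. Since $z_j/j\to\pi/\delta_0$, the function $G_m(z)\coloneqq\prod_j(1-z^2/z_j^2)$ has exponential type $\delta_0$. The $z_j$ have the counting function $\lfloor\nu\rfloor$, and $0\le\nu(x)-\lfloor\nu(x)\rfloor\le\min\{1,x\}$. Integration by parts and \eqref{eq:urep} yield, for $\im z\ge1$,
\begin{equation}\label{eq:Gm}
\big|\log|G_m(z)|-m\,u(z/m)\big|\le\int_0^\infty\frac{2|z|^2\min\{1,x\}}{x\,|x^2-z^2|}\dd x\le c_1\log(2+|z|)
\end{equation}
with an absolute constant $c_1\in\N$. For the last estimate, split the integral at $|z|/2$ and $2|z|$.

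Let $J_m\coloneqq\{x\in\R:\ x_1m\le|x|\le m\}$. Let $p_m(z)$ be the product of $(z-\lambda)/m$ over $\lambda\in\Lambda\cap J_m$, and let $q_m(z)$ be the same product over the zeros of $G_m$ in $J_m$. These zeros have spacing one, and $\Lambda$ has density one. So if both point sets are divided by $m$ and each point is given the mass $1/m$, we obtain two sequences of measures on $[-1,1]$ with the same weak limit. Hence $d_m\coloneqq\deg p_m-\deg q_m=o(m)$. For fixed $\eta>0$, the functions $x\mapsto\log\frac{|z-x|}{2+|z|}$ with $\im z\ge\eta$ are uniformly bounded and equicontinuous on $[-1,1]$. Therefore
\begin{equation}\label{eq:pq}
\log\Big|\frac{p_m(mz)}{q_m(mz)}\Big|=d_m\log(2+|z|)+o(m)\qquad\text{uniformly for }\im z\ge\eta\,.
\end{equation}
We define the entire function
\[
h_m(z)\coloneqq G_m(z)\,\frac{p_m(z)}{q_m(z)}\,\Big(\sinc\frac zm\Big)^{|d_m|+c_1}\,.
\]
Its type is at most $\delta_0+o(1)$, hence at most $\delta$ for large $m$. Now (c) follows from \eqref{eq:Gm} and \eqref{eq:pq}. These estimates also give $|h_m(mz)|\le\e^{mu(z)+o(m)}$ uniformly on the line $\im z=\eta$, because $(2+|z|)\sinc z$ is bounded there.

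Since $h_m$ is a limit of polynomials with real zeros, $|h_m(x)|\le|h_m(x+\ii\eta m)|$ for $x\in\R$. Further, $u(x+\ii\eta)\le u(x)+\pi\eta$, and $\eta$ is arbitrary. Thus $|h_m(x)|\le\e^{mu(x/m)+o(m)}$ uniformly on $\R$. By \eqref{eq:ureal} this proves (a). It also proves (b), as $h_m$ vanishes on $\Lambda\cap J_m$.
\end{proof}

\begin{Lemma}\label{Lem:cutoff}
Let $0<\delta<\sigma_1<\pi$ and $0<\gamma_1<\gamma(\delta,\sigma_1)$. For large $n$ there are $2\pi$-periodic trigonometric polynomials $\chi_n$ of degree at most $n$ with $0\le\chi_n\le1$ such that $\chi_n\le\e^{-\gamma_1n}$ on $[-\delta,\delta]$ and $\chi_n(\omega)\to1$ uniformly for $\sigma_1\le|\omega|\le\pi$.
\end{Lemma}

\begin{proof}
Choose $\sigma_0\in(\delta,\sigma_1)$ and $\epsilon\in(0,1)$ with $(1-\epsilon)\gamma(\delta,\sigma_0)>\gamma_1$. Let $a\coloneqq\cos\delta$, $b\coloneqq\cos\sigma_0$, and $S\coloneqq[-1,b]\cup[a,1]$. By Stieltjes inversion, the branch of $\sqrt{(z-b)/((z-a)(z^2-1))}$ on $\C\setminus S$ which behaves like $1/z$ at infinity is the Cauchy transform of the probability measure
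\[
\mathrm d\mu(x)\coloneqq\frac1\pi\sqrt{\frac{x-b}{(x-a)(1-x^2)}}\dd x\,,\qquad x\in S\,.
\]
Put $\ell\coloneqq\int\log|b-x|\dd\mu(x)$. The potential $v(z)\coloneqq\int\log|z-x|\dd\mu(x)-\ell$ is continuous on $\C$. Its derivative along $\R$ vanishes in the interior of $S$ and equals $-\sqrt{(x-b)/((a-x)(1-x^2))}$ on $(b,a)$. Hence $v=0$ on $[-1,b]$ and $v=-\gamma(\delta,\sigma_0)$ on $[a,1]$.

Let $P_k$ be the polynomial of degree $k$ with leading coefficient $\e^{-k\ell}$ whose zeros are the $j/k$-quantiles of $\mu$ in $S$, $j=1,\dots,k$. Then $\frac1k\log|P_k|\to v$ locally uniformly on $\C\setminus S$. From $|P_k(x)|\le|P_k(x+\ii\eta)|$ and the continuity of $v$ we get $|P_k|\le\e^{kv+o(k)}$ uniformly on $[-1,1]$. With $n_1\coloneqq\lfloor(1-\epsilon)(n-1)/2\rfloor$ and $n_2\coloneqq\lfloor\epsilon(n-1)/2\rfloor$ we put
\[
T(x)\coloneqq P_{n_1}(x)^2\Big(1-\frac{(x-b)^2}4\Big)^{n_2}\,,\qquad
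\chi_n(\omega)\coloneqq\int_{\cos\omega}^1T(x)\dd x\ \Big/\int_{-1}^1T(x)\dd x\,.
\]
Here $T\ge0$ on $[-1,1]$ and $\deg T\le n-1$. Integrating over fixed subintervals of $(b,a)$ arbitrarily close to $b$ shows that the denominator is at least $\e^{-o(n)}$. On $[a,1]$ we have $T\le\e^{-(1-\epsilon)n\gamma(\delta,\sigma_0)+o(n)}$. On $[-1,\cos\sigma_1]$ the polynomial $T$ is exponentially small in $n$, since $\cos\sigma_1<b$. This gives both assertions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:rate}]
(i) Suppose that $E(R_m)\le\e^{-\gamma_1m}$ along a subsequence, where $\gamma_1>\gamma(\delta,\sigma)$. Choose $\delta_0\in(0,\delta)$ and $\tau\in(\sigma,\pi)$ with $\gamma(\delta_0,\tau)<\gamma_1$. We show that
\begin{equation}\label{eq:goal}
|f(t)|\le C(\sigma)\,\sup_{\lambda\in\Lambda}|f(\lambda)|\,,\qquad f\in\B_\tau^\infty\,,\ t\in\R\,.
\end{equation}
This is impossible, since $K(\Lambda,\tau)\ge C(\tau)>C(\sigma)$ by Theorem~\ref{Thm:line} and Lemma~\ref{Lem:C}.

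By translation we may assume $t=0$. Define measures $\mu_m$ by $\int f\dd\mu_m\coloneqq(R_mf)(0)-f(0)$. Their total variations are bounded by some $c_0\ge1$. Along a further subsequence, $w_{m,\lambda}(0)\to w_\lambda$ for every $\lambda\in\Lambda$, where $\sum_\lambda|w_\lambda|\le C(\sigma)$. Then $\mu_m$ converges weak$^*$ to the measure $\mu$ given by $\int f\dd\mu=\sum_\lambda w_\lambda f(\lambda)-f(0)$. For $z=x+\ii y$ with $y\ge1$ we thus have
\[
S_m(z)\coloneqq\int\frac{\mathrm d\mu_m(s)}{z-s}\ \longrightarrow\ S(z)\coloneqq\int\frac{\mathrm d\mu(s)}{z-s}\,,\qquad|S_m(z)|\le c_0\,.
\]
With $h_m$ from Lemma~\ref{Lem:test} we write
\[
h_m(z)\,S_m(z)=\int\frac{h_m(z)-h_m(s)}{z-s}\dd\mu_m(s)+\int\frac{h_m(s)}{z-s}\dd\mu_m(s)\,.
\]
The first integrand belongs to $\B_\delta$ and has $L^2$ norm at most $\sqrt\pi\,(|h_m(z)|+\|h_m\|_\infty)$. By (a), (b), and the bound on $E(R_m)$ we obtain
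\begin{equation}\label{eq:Sm}
|S_m(z)|\le\sqrt\pi\,\e^{-\gamma_1m}+\frac{\e^{o(m)}}{|h_m(z)|}\qquad\text{uniformly for }y\ge1\,.
\end{equation}

Fix $\tau'\in(0,\tau)$ and $B>0$. By (c) we can choose $\eta>0$ such that $\tau\eta<\gamma_1$ and $u(s+\ii\eta)>\tau'\eta$ for $|s|\le B\eta$. Consider the rectangle $|x|\le B\eta m$, $1\le y\le\eta m$. For large $m$, \eqref{eq:Sm} and (c) give $|S_m|\le\e^{-\tau'\eta m}$ on its upper side. So the subharmonic function $\log(|S_m|/c_0)+\tau'(y-1)$ is non-positive on both horizontal sides, and at most $\tau'(y-1)$ on the vertical sides. By the maximum principle,
\[
\log\frac{|S_m(z)|}{c_0}+\tau'(y-1)\le\tau'(y-1)\,\frac{3x^2+\eta^2m^2-(y-1)^2}{3B^2\eta^2m^2}
\]
in the rectangle, because the right-hand side is harmonic and dominates these boundary values. For fixed $z$ we let $m\to\infty$, then $B\to\infty$ and $\tau'\to\tau$. This yields $|S(z)|\le c_0\,\e^{-\tau(y-1)}$ for $y\ge1$.

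Since $S(z)=-\ii\int_0^\infty\e^{\ii\omega z}\hat\mu(\omega)\dd\omega$, the Paley--Wiener theorem for the half-plane shows that $\hat\mu=0$ on $[0,\tau]$. The same argument in the lower half-plane gives $\hat\mu=0$ on $[-\tau,0]$. Now Lemma~\ref{Lem:weights}\,(i) implies \eqref{eq:goal}.

(ii) Fix $0<\gamma_1<\gamma(\delta,\sigma)$ and choose $\delta<\sigma_1<\sigma_2<\sigma$ with $\gamma_1<\gamma(\delta,\sigma_1)$. Put $\psi(x)\coloneqq\sinc^3\big((\sigma_2-\sigma_1)x/3\big)$. We construct weights for $0<|t|\le\frac12$ and extend them by integer translations. At the integers the formula returns the sample. All estimates below are uniform in $t$.

For $|t|\le t_0$ let $w_k\coloneqq\sinc(\pi(t-k))\,\psi(k-t)$. Then $\sum_k|w_k|\le1+\mathcal O(|t|)\le C(\sigma_2)$ if $t_0>0$ is small enough. For $|t|>t_0$ let $w_k$ be the weight of Lemma~\ref{Lem:weights}\,(ii) for the bandwidth $\sigma_2$, multiplied by $\psi(k-t)$. In both cases,
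\[
\sum_k|w_k|\le C(\sigma_2)\,,\qquad|(k-t)\,w_k|\le\frac{c\,|t|}{1+k^2}\,,\qquad\sum_kw_k\,\e^{\ii(k-t)\omega}=1\quad\text{for }|\omega|\le\sigma_1\,,
\]
with a constant $c$ independent of $t$ and $k$. The last identity is \eqref{eq:WKS} or Lemma~\ref{Lem:weights}, applied to $\e^{\ii\omega x}\psi(x-t)\in\B_{\sigma_2}$. Differentiating it, we see that
\[
V(\omega)\coloneqq\sum_k(k-t)\,w_k\,\e^{\ii k\omega}
\]
vanishes on $[-\sigma_1,\sigma_1]$. With $s\coloneqq\lfloor\sqrt m\rfloor$ and Lemma~\ref{Lem:cutoff} we define coefficients $v_k$ by
\[
V_m(\omega)=\sum_{|k|<m}v_k\,\e^{\ii k\omega}\coloneqq\chi_{m-1-s}(\omega)\sum_{|k|\le s}(k-t)\,w_k\,\e^{\ii k\omega}\,,
\]
and $v_k\coloneqq0$ for $|k|\ge m$. The truncation changes $V$ by $\mathcal O(|t|/s)$, and $\chi_{m-1-s}\to1$ uniformly where $V\ne0$. Hence $\|V_m-V\|_\infty=|t|\,o(1)$. The Cauchy--Schwarz inequality and Parseval's identity give
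\[
\sum_k\Big|\frac{v_k}{k-t}-w_k\Big|\le\|V_m-V\|_\infty\,\frac\pi{|\sin\pi t|}=o(1)\,.
\]
In particular, $Z\coloneqq\sum_kv_k/(k-t)\to1$. For large $m$ we define $R_m$ by the weights
\[
w_{m,k}(t)\coloneqq\frac{v_k}{Z\,(k-t)}\,.
\]
Then $A(R_m)\le C(\sigma_2)+o(1)$, which is at most $C(\sigma)$ for large $m$. The function $\Delta(\omega)\coloneqq\sum_kw_{m,k}(t)\,\e^{\ii(k-t)\omega}-1$ satisfies $\Delta(0)=0$ and $|\Delta'|=|V_m|/|Z|$. By Lemma~\ref{Lem:cutoff}, $|\Delta|\le\e^{-\gamma_1m+o(m)}$ on $[-\delta,\delta]$. Since
\[
(R_mf)(t)-f(t)=\frac1{2\pi}\int_{-\delta}^\delta\hat f(\omega)\,\e^{\ii t\omega}\,\Delta(\omega)\dd\omega\,,\qquad f\in\B_\delta\,,
\]
the same bound holds for $E(R_m)$. A diagonal choice with $\gamma_1\uparrow\gamma(\delta,\sigma)$ gives the asserted rate. For the finitely many remaining $m$ we let $R_m$ return a nearest sample.
\end{proof}

\begin{Remark}
The rate \eqref{eq:gamma} increases strictly with $\sigma$, and as $\sigma\to\pi$ it tends to
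\[
\int_\delta^\pi\frac{\cos(\omega/2)}{\sqrt{\sin^2(\omega/2)-\sin^2(\delta/2)}}\dd\omega=2\log\cot\frac\delta4\,.
\]
This is the optimal rate of Huang and Zhang \cite{HZ26}, who asked whether a numerically stable formula can achieve an error comparable to the optimal one. If stability means that $A(R_m)$ stays bounded, Theorem~\ref{Thm:rate} shows that even the rate cannot be reached, on any set of density one. A slowly growing noise amplification, as in \cite{KPT22}, is not excluded.
\end{Remark}

\begin{Example}
Let $\delta=\pi/3$. By \eqref{eq:values}, the bounds $\sqrt2$ and $5/3$ on the noise amplification correspond to $\sigma=\pi/2$ and $\sigma=2\pi/3$. By \eqref{eq:gamma2}, the best decay rates are about $0.858$ and $1.686$. The simple formula \eqref{eq:Rsinh} guarantees the rates $\sigma-\delta\approx0.524$ and $1.047$. Without a bound on the noise amplification, the best rate on $\Z$ is about $2.634$.
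\end{Example}

\section{Conclusion}\label{sec:concl}

We have studied the reconstruction of bandlimited functions from samples with bounded noise, when the sampling set may be chosen freely at a given density. Theorem~\ref{Thm:transfer} carries extremal functions from the equidistant grid to arbitrary nodes without increasing the degree or losing a constant. It follows that equidistant sampling has the least sampling constant at every oversampling rate, and that for polynomials on the unit circle it is the only optimal choice. For localized formulas on a fixed set of density one, Theorem~\ref{Thm:rate} gives the exact relation between a bound on the noise amplification and the exponential decay rate. Here, too, the equidistant grid is optimal.

All results concern one variable and the uniform norm. Theorem~\ref{Thm:rate} determines the error only up to a factor $\e^{o(m)}$, and it does not cover sampling sets which change with $m$.

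\begin{thebibliography}{99}

\bibitem{AF20}
H.~Al-Hammali and A.~Faridani.
The zeros of a sine-type function and the peak value problem.
{\em Signal Process.}, 167:107274, 2020.

\bibitem{Be48}
S.N.~Bernstein.
The extension of properties of trigonometric polynomials to entire functions of finite degree (in Russian).
{\em Izv. Akad. Nauk SSSR Ser. Mat.}, 12:421--444, 1948.

\bibitem{Beu89}
A.~Beurling.
Balayage of Fourier--Stieltjes transforms.
In {\em The Collected Works of Arne Beurling, Vol.~2}. Birkh\"auser, Boston, 1989.

\bibitem{Boas}
R.P.~Boas.
{\em Entire Functions}.
Academic Press, New York, 1954.

\bibitem{BP78}
C.~de~Boor and A.~Pinkus.
Proof of the conjectures of Bernstein and Erd\H os concerning the optimal nodes for polynomial interpolation.
{\em J. Approx. Theory}, 24:289--303, 1978.

\bibitem{Br80}
L.~Brutman.
On the polynomial and rational projections in the complex plane.
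{\em SIAM J. Numer. Anal.}, 17:366--372, 1980.

\bibitem{BrP80}
L.~Brutman and A.~Pinkus.
On the Erd\H os conjecture concerning minimal norm interpolation on the unit circle.
{\em SIAM J. Numer. Anal.}, 17:373--375, 1980.

\bibitem{Ca36}
M.L.~Cartwright.
On certain integral functions of order one.
{\em Quart. J. Math.}, 7:46--55, 1936.

\bibitem{CZ26}
L.~Chen and H.~Zhang.
Optimal sampling windows for bandlimited signals.
arXiv:2612.42139.

\bibitem{Ha19}
J.~Haah.
Product decomposition of periodic functions in quantum signal processing.
{\em Quantum}, 3:190, 2019.

\bibitem{Ho55}
L.~H\"ormander.
Some inequalities for functions of exponential type.
{\em Math. Scand.}, 3:21--27, 1955.

\bibitem{HZ26}
W.~Huang and H.~Zhang.
Sharp rates for optimal recovery of bandlimited functions from localized oversampling.
arXiv:2611.11461.

\bibitem{JPZ01}
K.~Jetter, G.~Pfander, and G.~Zimmermann.
The crest factor for trigonometric polynomials. Part~I: Approximation theoretical estimates.
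{\em Rev. Anal. Num\'er. Th\'eor. Approx.}, 30(2):179--195, 2001.

\bibitem{JCC26}
H.~Jiang, X.~Chen, and L.~Chen.
Sinh regularized Lagrangian nonuniform sampling series.
arXiv:2601.17685.

\bibitem{Ki78}
T.A.~Kilgore.
A characterization of the Lagrange interpolating projection with minimal Tchebycheff norm.
{\em J. Approx. Theory}, 24:273--288, 1978.

\bibitem{KPT22}
M.~Kircheis, D.~Potts, and M.~Tasche.
On regularized Shannon sampling formulas with localized sampling.
arXiv:2203.09973.

\bibitem{KPT24}
M.~Kircheis, D.~Potts, and M.~Tasche.
Some remarks on regularized Shannon sampling formulas.
arXiv:2407.16401.

\bibitem{Kn83}
J.J.~Knab.
The sampling window.
{\em IEEE Trans. Inform. Theory}, 29(1):157--159, 1983.

\bibitem{OU15}
A.~Olevskii and A.~Ulanovskii.
On irregular sampling in Bernstein spaces.
{\em C. R. Math. Acad. Sci. Paris}, 353:47--50, 2015.

\bibitem{OU18}
A.~Olevskii and A.~Ulanovskii.
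On irregular sampling and interpolation in Bernstein spaces.
{\em Proc. Steklov Inst. Math.}, 303:178--192, 2018.

\bibitem{Po55}
V.P.~Potapov.
The multiplicative structure of $J$-contractive matrix functions (in Russian).
{\em Trudy Moskov. Mat. Obshch.}, 4:125--236, 1955.

\bibitem{ST97}
E.B.~Saff and V.~Totik.
{\em Logarithmic Potentials with External Fields}.
Springer, Berlin, 1997.

\bibitem{Tao26}
T.~Tao.
Local Bernstein theory, and lower bounds for Lebesgue constants.
arXiv:2603.21453.

\bibitem{Va93}
P.P.~Vaidyanathan.
{\em Multirate Systems and Filter Banks}.
Prentice Hall, Englewood Cliffs, 1993.

\bibitem{WB03}
G.~Wunder and H.~Boche.
Peak value estimation of bandlimited signals from their samples, noise enhancement, and a local characterization in the neighborhood of an extremum.
{\em IEEE Trans. Signal Process.}, 51(3):771--780, 2003.

\bibitem{YZ21}
Y.~Yang and H.~Zhang.
Exponential approximation of band-limited functions from nonuniform sampling by regularization methods.
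arXiv:2106.08647.

\end{thebibliography}
\end{document}
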